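# Row–Column Dual-Decomposition in Polylogarithmically Many Iterations via Approximate Agreement

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual-decomposition layers for conditional random fields (CRFs) split an image into rows and columns, solve these chains exactly, and adjust the unary potentials pixel by pixel. Long chains are observed to converge faster than short ones, but the known iteration bounds are polynomial in the side length $n$ of the image. We prove that the advantage of long chains is exponential. For Potts, truncated-linear and other concave label costs, with uniform edge weights and arbitrary unary potentials, a pixelwise multiplicative update reaches relative duality gap $\varepsilon$ in a number of iterations polynomial in $\log n$, $1/\varepsilon$ and the number of labels. Local methods on sub-problems of diameter $\ell$ need $\Omega(n/\ell)$ iterations. The main step shows that if rows and columns agree to within $1/\mathrm{polylog}\,n$ at every pixel, their solutions can be glued into one of almost the same cost. Agreement of order $1/\log n$ does not suffice. The results extend to volumes, to smoothed and hence differentiable layers, and, with an error proportional to their total variation, to non-uniform weights.

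## 1. Introduction

When CRF inference is unrolled inside a network [1, 2], each iteration becomes a layer, so the number of iterations governs both time and memory. Wang et al. [1] replace the usual mean-field layers by dual-decomposition into horizontal and vertical chains. They prove that a parallel update with step-size $1/n$ is monotone, and they stop when the chains agree. This leaves two questions. How many such layers are needed? What is certified when the chains agree only approximately?

The first question concerns the reason for using long chains at all. One pass over all rows and columns takes the same order of work as one round of messages over single edges, and experiments favor the chains [3, 4, 5]. The existing rates do not account for this. Subgradient, accelerated and coordinate methods have additive guarantees with factors polynomial in the size of the model [3, 6, 7, 8, 9]. For unsmoothed max-marginal averaging, the known guarantee is convergence to a fixed point, which may be suboptimal [10]. A small error *per pixel* is also too weak, since a segmentation with a few smooth boundaries can have total energy of order $n$ on $n^2$ pixels.

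The closest results with little dependence on resolution use a global preconditioner. Jacobs et al. [11] obtain grid-independent rates for total-variation denoising by solving a Poisson equation in each iteration, and Sherman [12] uses congestion approximators for cut problems. To our knowledge, no sub-polynomial bound for relative error was known for chain passes and pixelwise updates alone.

We make three contributions.

1. We show that approximate agreement of the chains is a certificate of near-optimality (Theorem 4.3). The required accuracy is only inverse polylogarithmic in $n$, although the total disagreement may then far exceed the optimal energy.
2. We deduce that polylogarithmically many iterations solve the linear programming (LP) relaxation to relative error $\varepsilon$, with exact or smoothed dynamic programming (Theorems 4.4 and 5.1).
3. We prove that short sub-problems and the fixed-point iteration of [1] both need linearly many iterations. We also show that neither the dependence on $\log n$ nor the dependence on the variation of the weights can be dropped from the certificate (Section 6).

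## 2. Modeling of Metric CRFs on Grids

Let $V=\{0,\dots,n-1\}^m$, where $m\ge2$; images have $m=2$. Fix a set of strides that contains $1$ and has largest element $b<n$. Let $\mathcal S$ consist of the offsets $ke_j$, where $k$ is a stride and $e_j$ is a coordinate vector, and put $T=|\mathcal S|$. The edges are the pairs $(i,i+s)$ in $V$ with $s\in\mathcal S$. The graph of [1] has $m=2$ and strides $1,2$. Throughout, $C$ and $c$ denote positive constants depending only on $m$ and $b$.

We use costs, which are negated scores. The energy of a labeling $(l_i)\in\{1,\dots,L\}^V$ is

$$
\sum_i\psi_i(l_i)+\sum_{s\in\mathcal S}\sum_i w_s(i)\,d(l_i,l_{i+s}).
$$

The unary costs are arbitrary, and we shift them so that $\min_l\psi_i(l)=0$. The weights lie in $[1,W]$. The label metric is $d(l,l')=\omega(|l-l'|)$, where $\omega$ is concave and nondecreasing on $[0,\infty)$, with $\omega(0)=0$ and $\omega(1)=1$. This includes the Potts, linear and truncated-linear models.

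The *roughness* of the weights is

$$
R=\sum_{s\in\mathcal S}\sum_{i\sim j}|w_s(i)-w_s(j)|\;+\;Wn^{m-1}\,\mathbb 1[b>1],
$$

where $i\sim j$ ranges over nearest neighbors at which $w_s$ is defined. The last term accounts for long edges missing at the border. For uniform weights on the nearest-neighbor grid, $R=0$. For weights sampled from a fixed piecewise smooth function, $R=O(n^{m-1})$, which is the order of the cost of one object boundary.

## 3. Dual-Decomposition with Multiplicative Updates

### 3.1. Linear Programming Relaxation

Let $\mathbf 1_l$ be the indicator vector of label $l$. On vectors in $\mathbb R^L$ with zero sum, let $\|\cdot\|$ be the norm whose unit ball is the convex hull of the vectors $(\mathbf 1_l-\mathbf 1_{l'})/d(l,l')$. For distributions $p,q$, the number $\|p-q\|$ is their optimal transport cost under $d$. Since $1\le d\le L$ off the diagonal,

$$
\|v\|_\infty\le\|v\|\le L^2\|v\|_\infty. \tag{1}
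$$

Write $\mathrm{TV}_s(x)=\sum_i w_s(i)\|x_{i+s}-x_i\|$. After the edge marginals are eliminated, the local-polytope relaxation [13, 14] minimizes

$$
F(x)=\langle\psi,x\rangle+\sum_s\mathrm{TV}_s(x)
$$

over fields $x=(x_i)_{i\in V}$ of label distributions. Let $F^*$ be the minimum. Choosing a label of zero unary cost at each pixel shows that $0\le F^*\le TWLn^m$.

### 3.2. Decomposition into Chains

The edges with offset $s$ partition $V$ into chains. Let $\mathcal T$ be the set of all chains, so that $|\mathcal T|\le Cn^{m-1}$. Family $s$ receives the cost

$$
F_s(x)=\tfrac1T\langle\psi,x\rangle+\mathrm{TV}_s(x).
$$

For multipliers with $\sum_s\lambda^s=0$, the dual bound is

$$
D(\lambda)=\sum_s\min_x\big(F_s(x)+\langle\lambda^s,x\rangle\big)\le F^*.
$$

The relaxation is exact on chains. Each minimum is therefore attained at a labeling and is found by dynamic programming.

### 3.3. Multiplicative Algorithm for Dual-Decomposition

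We keep one positive price for each pixel, label and family. A bar denotes the average over $s\in\mathcal S$.

> **Algorithm 1** (parameters $\eta$ and $K$).
>
> Initialize $\pi_i^s(l)=1/(TLn^m)$. Repeat $K$ times:
>
> 1. Set $\lambda^s=\pi^s-\bar\pi$.
> 2. Solve all chains in parallel. Let $p^s$ be the indicator field of a labeling that minimizes $F_s+\langle\lambda^s,\cdot\rangle$.
> 3. Update $\pi_i^s(l)\leftarrow\pi_i^s(l)\,\big(1+\eta\,(p_i^s(l)-\bar p_i(l))\big)$.
>
> Return the averages $\hat\lambda^s$ and $\hat p^s$ over the $K$ iterations.

Step 3 is the standard multiplicative-weights rule [15, 16], and the next lemma is its usual potential argument. The rule lets each multiplier find its own order of magnitude.

**Lemma 3.1.** *Let $0<\eta\le\frac12$ and $K\ge C\eta^{-2}\log(nLW/\eta)$. Then*

$$
\sum_sF_s(\hat p^s)\le D(\hat\lambda)+\eta,
\qquad
\Big\|\hat p^s-\frac1T\sum_{s'}\hat p^{s'}\Big\|_\infty\le2T\eta\quad\text{for all }s.
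$$

*Proof.* Let $\Phi_k$ be the sum of all prices before iteration $k$, so that $\Phi_1=1$. We have $\sum_s\langle\pi^s,p^s-\bar p\rangle=\sum_s\langle\lambda^s,p^s\rangle$. Hence

$$
\Phi_{k+1}-\Phi_k=\eta\sum_s\langle\lambda_k^s,p_k^s\rangle
=\eta\Big(D(\lambda_k)-\sum_sF_s(p_k^s)\Big). \tag{2}
$$

Sum over $k$ and use $\Phi_{K+1}>0$. Convexity of $F_s$, concavity of $D$ and $1/(\eta K)\le\eta$ give the first claim.

Eq. (2) also gives $\Phi_{K+1}\le1+\eta KF^*$. Fix $s,i,l$, and let $\hat g$ be the time average of $p_i^s(l)-\bar p_i(l)$. Since $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$, the final price is at least $\exp(\eta K\hat g-\eta^2K)/(TLn^m)$. It is at most $\Phi_{K+1}$, so

$$
\hat g\le\eta+\frac{\log\big(TLn^m(1+\eta KF^*)\big)}{\eta K}\le2\eta.
$$

These averages sum to zero over $s$, so each is also at least $-2T\eta$. ∎

## 4. Decoding a Primal Solution from Approximate Agreement

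Lemma 3.1 does not yet bound the duality gap. The row solution may vary wildly from row to row, and the column solution from column to column. Averaging them can add a cost of order $\eta$ on every edge. With that decoding, an image with $F^*\approx n$ would require $\eta\lesssim\varepsilon/n$.

The following lemma removes this loss. It is the main technical result, and its proof is in Appendix A.

**Lemma 4.1 (Gluing).** *Let $X$ be any normed space, $0<\varepsilon\le1$ and $\delta>0$. Let $u$ and $u^s$, $s\in\mathcal S$, be maps $V\to X$ with $\|u_i^s-u_i\|\le\delta$ for all $i,s$. Put*

$$
\kappa=C\,(W/\varepsilon)^{2m}(\log n)^{2m+1}\,\delta.
$$

*There is a map $v:V\to X$, with values in the convex hull of the values of $u$, such that*

$$
\max_i\|v_i-u_i\|\le\kappa,
\qquad
\sum_s\mathrm{TV}_s(v)\le(1+\varepsilon)\sum_s\mathrm{TV}_s(u^s)+\kappa R.
$$

Gluing may place a little mass on labels with very large unary cost. We remove that mass with a form of isotonic regression.

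**Lemma 4.2.** *There is a map $\Pi$ from $\{y\in\mathbb R^L:\sum_ly_l=1\}$ to the probability simplex such that $\Pi(y)_l\le\max(y_l,0)$ for all $l$, and $\|\Pi(y)-\Pi(y')\|\le\|y-y'\|$.*

*Proof.* Let $Y_l=y_1+\dots+y_l$. Let $Z$ be the Euclidean projection of $Y$ onto the polytope $0=Z_0\le Z_1\le\dots\le Z_L=1$, and put $\Pi(y)_l=Z_l-Z_{l-1}$.

Suppose $\Pi(y)_l>0$. If $l<L$, a small decrease of $Z_l$ is feasible, so $Z_l\le Y_l$. If $l>1$, a small increase of $Z_{l-1}$ is feasible, so $Z_{l-1}\ge Y_{l-1}$. In the excluded cases these hold with equality. Thus $\Pi(y)_l\le y_l$.

Projection onto a polytope is continuous and piecewise affine. On each piece it is the orthogonal projection onto the affine hull of a face. It therefore suffices to bound the linear part for each face.

Consider the face with support $l_1<\dots<l_k$. The linear part averages the cumulative sums over each block $[l_j,l_{j+1})$ and sets the others to zero. Equivalently, it replaces a unit mass at $l$ by a distribution $K_l$, defined as follows. If $l_j\le l\le l_{j+1}$, then $K_l$ is supported on $\{l_j,l_{j+1}\}$ and has mean $l$. Otherwise $K_l$ is the point mass at the nearer of $l_1$ and $l_k$.

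For $l<l'$, the monotone coupling $(A,A')$ of $K_l$ and $K_{l'}$ has $A\le A'$ and $\mathbb E(A'-A)\le l'-l$. By Jensen's inequality,

$$
\|K_l-K_{l'}\|\le\mathbb E\,\omega(A'-A)\le\omega(l'-l).
$$

So the linear part maps the unit ball into itself. ∎

**Theorem 4.3 (Approximate agreement).** *Let $0<\varepsilon\le1$, and let $p^s$, $s\in\mathcal S$, be fields of label distributions with*

$$
\max_s\|p^s-\bar p\|_\infty\le\delta(\varepsilon):=\frac{c\,\varepsilon^{2m+1}}{L^3W^{2m}(\log n)^{2m+1}}.
$$

*Then there is a field $x$ of label distributions with*

$$
F(x)\le(1+\varepsilon)\sum_sF_s(p^s)+\varepsilon R.
$$

*Proof.* Apply Lemma 4.1 to $u=\bar p$ and $u^s=p^s$ with accuracy $\varepsilon/3$, after translating the simplex into the zero-sum space. Put $\kappa=\varepsilon/(4L)$. By (1), for small enough $c$ we obtain a field $v$ with

$$
\|v-\bar p\|_\infty\le\kappa,\qquad
\sum_s\mathrm{TV}_s(v)\le(1+\varepsilon/3)\sum_s\mathrm{TV}_s(p^s)+\kappa R.
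$$

Define

$$
x_i=\Pi\Big(\frac{v_i-\kappa(1,\dots,1)}{1-L\kappa}\Big).
$$

By Lemma 4.2, $x\le\bar p/(1-\varepsilon/4)$ coordinatewise and $\mathrm{TV}_s(x)\le\mathrm{TV}_s(v)/(1-\varepsilon/4)$. The unary part of $\sum_sF_s(p^s)$ is $\langle\psi,\bar p\rangle$, and $\psi\ge0$. The claim follows from $(1+\varepsilon/3)/(1-\varepsilon/4)\le1+\varepsilon$. ∎

**Theorem 4.4 (Polylogarithmic iteration count).** *Run Algorithm 1 with $\eta=\delta(\varepsilon)/(2T)$ for $K=\lceil C\eta^{-2}\log(nLW/\eta)\rceil$ iterations, and decode $x$ from $(\hat p^s)$ as in Theorem 4.3. Then, for all unary costs,*

$$
D(\hat\lambda)\le F^*\le F(x)\le(1+\varepsilon)\,D(\hat\lambda)+\varepsilon(R+1).
$$

*For images, $K=O\big(L^6W^8\varepsilon^{-10}(\log n)^{10}\log(nLW/\varepsilon)\big)$.*

*Proof.* Lemma 3.1 supplies the hypothesis of Theorem 4.3. Together they give $F(x)\le(1+\varepsilon)(D(\hat\lambda)+\eta)+\varepsilon R$, and $2\eta\le\varepsilon$. ∎

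When $R=0$, the additive term is at most an $\varepsilon$ fraction of the cost of cutting one edge. The bound $D(\hat\lambda)$ uses only chain passes and pixelwise arithmetic. Gluing is needed only in its analysis and to produce $x$. The construction of $x$ is explicit, with $O(\log n)$ rounds of box filters, distance transforms and pointwise operations.

For the Potts model, the rounding of Kleinberg and Tardos [13] turns $x$ into a labeling of expected energy at most $2F(x)$. For two labels, thresholding at a uniformly random level loses nothing in expectation.

## 5. Differentiable Iterations with the Smoothed Operator

Following [1, 17], replace the minimum in the dynamic programs by its log-sum-exp version at temperature $\gamma>0$. In step 2, $p^s$ then consists of the marginals of the distribution on labelings proportional to $\exp(-(F_s+\langle\lambda^s,\cdot\rangle)/\gamma)$. All iterates become smooth functions of $\psi$ and $w$. Logarithmically small temperatures are allowed.

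**Theorem 5.1.** *Let $0<\gamma\le\varepsilon/(4\log(nL))$ and $\xi=\gamma|\mathcal T|\log(eL)$. With the parameters of Theorem 4.4 for accuracy $\varepsilon/4$, the smoothed algorithm gives*

$$
D(\hat\lambda)\le F^*\le F(x)\le(1+\varepsilon)\,D(\hat\lambda)+\varepsilon(R+1)+2\xi.
$$

*Proof.* Let $N$ count the label changes along one chain. Summed over all labelings of the chain, $(nL)^{-N}$ is at most $L(1+1/n)^{n-1}\le eL$. By Gibbs' inequality, any distribution on these labelings has entropy at most $\log(nL)\,\mathbb EN+\log(eL)$.

Let $G_k$ be the expected value of $\sum_sF_s$ under the distributions of iteration $k$. By convexity, $G_k\ge\sum_sF_s(p_k^s)$. Each label change costs at least $1$, so the total entropy $H_k$ satisfies $\gamma H_k\le\varepsilon G_k/4+\xi$.

The Gibbs variational principle gives $G_k+\sum_s\langle\lambda_k^s,p_k^s\rangle-\gamma H_k\le D(\lambda_k)$. Thus (2) becomes

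$$
\Phi_{k+1}-\Phi_k\le\eta\big(D(\lambda_k)+\xi-(1-\varepsilon/4)G_k\big).
$$

The proof of Lemma 3.1, with $F^*+\xi$ in place of $F^*$, now yields the same agreement bound and

$$
(1-\varepsilon/4)\sum_sF_s(\hat p^s)\le D(\hat\lambda)+\xi+\eta.
$$

Apply Theorem 4.3 and use $(1+\varepsilon/4)/(1-\varepsilon/4)\le1+\varepsilon$. ∎

## 6. Lower Bounds

All examples are Potts models on the nearest-neighbor $n\times n$ grid with two labels, written $0$ and $1$. The relaxation is then exact by thresholding. Weights equal $1$ except in Proposition 6.4.

### 6.1. Short Sub-problems and Fixed-Point Updates

**Proposition 6.1.** *Consider a deterministic dual method whose sub-problems have diameter at most $\ell$, and whose multipliers at a pixel after $k$ iterations depend only on the potentials within distance $k\ell$. If $(2k+1)\ell<n-1$, there is an instance with $F^*=n$ on which its bound is at most $0$.*

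*Proof.* For $\alpha,\beta\in\{0,1\}$, charge $1$ for each pixel of the left column not labeled $\alpha$ and each pixel of the right column not labeled $\beta$. The optimum is $0$ if $\alpha=\beta$ and $n$ otherwise. The value of each sub-problem depends on at most one of $\alpha$ and $\beta$. The four bounds therefore satisfy $D_{01}+D_{10}=D_{00}+D_{11}\le0$. ∎

**Proposition 6.2.** *For even $n$, the fixed-point iteration of [1], started from the equal split, can need $(n-3)/8$ iterations to reach $D\ge\frac34F^*$. This holds at every temperature $\gamma\ge0$.*

*Proof.* Charge $2$ when pixel $(x,y)$ is not labeled $x\bmod2$. Each horizontal edge, together with half the unary costs of its ends, costs at least $1$. So $F^*\ge n(n-1)$. Constant labelings of the chains show that $D(0)\le n^2/2$.

Let $t_i$ be the difference between the two row multipliers at pixel $i$. The column multipliers have difference $-t_i$. Every message difference lies in $[-1,1]$, so the update has the form $t_i\leftarrow(1-1/n)t_i+e_i/(2n)$ with $|e_i|\le4$. After $k$ iterations $|t_i|\le2k/n$, and hence

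$$
D\le D(0)+\sum_i|t_i|\le n^2/2+2kn.
$$

Comparing this with $\frac34n(n-1)$ gives the claim. ∎

### 6.2. Limits of Approximate Agreement

Write $u$ and $v$ for the probability of label $1$ in the row and column solutions. Call $F_{e_1}(u)+F_{e_2}(v)$ their *split cost*. The first example uses a variant of the four-corner Cantor set [18].

**Proposition 6.3.** *For $n=4^q$ with $q>6$, there is an instance with $R=0$, and solutions with $\|u-v\|_\infty\le6/(q-6)$, whose split cost is at most $F^*/2$.*

*Proof.* Let $C_j$ be the set of integers in $[0,n)$ whose first $j$ base-4 digits lie in $\{1,2\}$. It is a union of $2^j$ intervals and has $n2^{-j}$ elements. Using unary costs $n$, force label $1$ on the $n$ pixels of $C_q\times C_q$ and label $0$ outside $C_1\times C_1$.

Take a labeling that obeys these constraints. Consider a connected component of label $1$ whose bounding box has longer side $a$. It has at least $2a$ boundary edges. An interval of length $a$ contains at most $4\sqrt a$ points of $C_q$, so the component contains at most $16a$ forced pixels. Hence $F^*\ge n/8$.

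Now put

$$
u=\frac1{q-6}\sum_{j=7}^q\mathbb 1[C_{j-6}\times C_j],\qquad v(x,y)=u(y,x).
$$

Both have zero unary cost. Each indicator has horizontal variation at most $2\cdot2^{j-6}\cdot n2^{-j}=n/32$, so the split cost is at most $n/16$. If $j$ is the largest index with $(x,y)\in C_j\times C_j$, then $(q-6)u(x,y)$ and $(q-6)v(x,y)$ both lie in $[j-6,j]$. ∎

**Proposition 6.4.** *For even $n\ge4$, there is an instance with $W=2$, and solutions with $\|u-v\|_\infty=O(1/n)$, whose split cost is at most $\frac23F^*$.*

*Proof.* Give the edge from $(x,y)$ to $(x+1,y)$ weight $2$ when $x+y$ is odd, and all other edges weight $1$. Using unary costs $2n$, force the left column to $0$ and the right column to $1$. Let $v=x/(n-1)$, and let $u$ rise in equal steps across the cheap edges of each row. The split cost is $n$.

In a labeling that obeys the constraints, two adjacent rows cost at least $3$. Indeed, if each is cut only once and at a cheap edge, the two cuts are at different positions, so a vertical edge between the rows is also cut. Thus $F^*\ge3n/2$. ∎

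## 7. Conclusion

On grids with regular weights, row–column dual-decomposition solves the LP relaxation to fixed relative accuracy in polylogarithmically many iterations, while local decompositions need linearly many. The reason is that inverse-polylogarithmic agreement between the chains already certifies a near-optimal solution.

The exponents are large, and we make no claim about practical speed. The update is not monotone, although every iterate gives a valid bound. The optimal power of $\log n$ in Theorem 4.3 remains open; for images it lies between $1$ and $5$. Lemma 4.1 holds for every label metric, but our treatment of large unary costs uses the concave form of $d$.

## Appendix A. Proof of the Gluing Lemma

We smooth the disagreement $h^s=u^s-u$ at scales $1,2,4,\dots$ until it is constant. Where there is much variation, we change $h^s$ directly and charge the change to that variation. Elsewhere we blur all the fields, which does not increase unweighted total variation; this classical fact also underlies [11]. Blurring erases small features of large amplitude, so we restore them at a slightly reduced amplitude. That reduction pays for the variation they leave in the blurred field.

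### A.1. Radial Shrinkage

For $\sigma>0$ and $a\in X$, put $Sa=(1-\sigma/\|a\|)_+\,a$, with $S0=0$, and put $t(a)=\min(\|a\|,\sigma)$. Then $\|a-Sa\|=t(a)$.

**Lemma A.1.** $\|Sa-Sa'\|+|t(a)-t(a')|\le\|a-a'\|$.

*Proof.* Let $\alpha=\|a\|\ge\alpha'=\|a'\|$. If $\alpha'\le\sigma$, the left side equals $\alpha-\alpha'$. Otherwise $t(a)=t(a')$, and

$$
Sa-Sa'=(1-\sigma/\alpha')(a-a')+(\sigma/\alpha'-\sigma/\alpha)\,a.
$$

The last term has norm $(\sigma/\alpha')(\alpha-\alpha')\le(\sigma/\alpha')\|a-a'\|$. ∎

### A.2. Smoothing at One Scale

In this subsection, functions are defined on $\mathbb Z^m$ and have a common period in each coordinate. Unrestricted sums and cardinalities refer to one period. Distances use the maximum norm $|\cdot|$, and $\nabla_sf(z)=f(z+s)-f(z)$.

The weights lie in $[0,W]$, and $w_{e_j}\ge1$ for all $j$. Put

$$
J\big((u^s)_s\big)=\sum_{s,z}w_s\|\nabla_su^s\|,\qquad
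R_0=\sum_{s,j,z}|\nabla_{e_j}w_s|.
$$

For an integer $r\ge1$, let $Q=\{0,\dots,r-1\}^m$ and $Mf(z)=r^{-m}\sum_{y\in Q}f(z+y)$.

**Lemma A.2.** *There is $c_0>0$, depending only on $m$ and $b$, such that the following holds. Let $0<\theta\le1$, $\sigma>0$ and $\delta=c_0\theta^{2m}\sigma$. Suppose $u^s=u+h^s$, where $\|h^s\|\le\delta$ and $\|\nabla_{e_j}h^s\|\le4\delta/r$ everywhere, and let $J=J((u^s)_s)$. Then there is $\tilde u$, pointwise a convex combination of $u$ and $Mu$, with $\|\tilde u-u\|\le\sigma$ everywhere and*

$$
J\big((\tilde u+Mh^s)_s\big)\le(1+CW\theta)J+C\sigma R_0.
$$

*Proof.* **Step 1: construction.** Let $g=\sum_j\|\nabla_{e_j}u^{e_j}\|$. Then

$$
\sum g\le J,\qquad\|\nabla_{e_j}u\|\le g+4\delta/r. \tag{3}
$$

Put $\tau=c_0\theta^{m-1}\sigma$ and $\bar r=(b+1)r$. Call $z$ *heavy* if $\sum_{|y|\le\bar r}g(z+y)>\tau r^{m-1}$, and *light* otherwise. Let $H$ be the set of heavy points. Define

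$$
\chi(z)=\min\Big\{1,\frac\theta r\big(\operatorname{dist}(z,H)-\bar r\big)_+\Big\},\qquad
\Omega=\{z:\operatorname{dist}(z,H)\le r/\theta+2\bar r\}.
$$

If $H$ is empty, then $\chi=1$ and $\Omega$ is empty. If $\chi(z)>0$, all points within distance $\bar r$ of $z$ are light. If $z\notin\Omega$, then $\chi(z)=\chi(z+s)=1$ for all $s\in\mathcal S$.

Each point of $\Omega$ has $g$-mass greater than $\tau r^{m-1}$ within distance $Cr/\theta$. Summing over these points gives $\tau r^{m-1}|\Omega|\le C(r/\theta)^mJ$. Since $\delta=\theta^{m+1}\tau$,

$$
\delta|\Omega|/r\le C\theta J. \tag{4}
$$

Set

$$
a=u-Mu,\qquad\tilde u=u-\chi\,(a-Sa).
$$

This is a convex combination of $u$ and $Mu$, and $\|\tilde u-u\|\le\sigma$.

**Step 2: estimates at light points.** Join $0$ to each $y\in Q$ by a monotone lattice path that stays within distance $1$ of the straight segment. Suppose the path visits $p$, where $|p|\ge2$. Then $y$ lies within distance $r/(|p|-1)$ of the line through $0$ and $p$. Thus each point $p$ lies on at most a fraction $C(1+|p|)^{1-m}$ of the paths. Summing (3) along the paths and averaging gives

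$$
\|a(z)\|\le I(z)+4m\delta,\qquad
I(z)=C\sum_{p\in Q}(1+|p|)^{1-m}g(z+p),\qquad
\sum I\le CrJ. \tag{5}
$$

Following Hedberg [19], split $I$ by distance. Let $I_0$ contain the terms with $1+|p|\le\theta r$, so that $\sum I_0\le C\theta rJ$. At a light point the remaining terms total at most $C(\theta r)^{1-m}\tau r^{m-1}=Cc_0\sigma$. For small $c_0$, therefore, $\|a\|\le I_0+\sigma/8$ at light points.

Define $o(z)=\|a(z)\|$ if $z$ is light and $\|a(z)\|>\sigma/4$, and $o(z)=0$ otherwise. Then $o\le2I_0$, so

$$
\sum o\le C\theta rJ. \tag{6}
$$

Next, $u^s-a=Mu+h^s$. At a light point, (3) and the bound on $\nabla h^s$ give

$$
\|\nabla_s(u^s-a)\|\le b(\tau+8\delta)/r\le\sigma/(8r), \tag{7}
$$

again for small $c_0$. Define the *saving* $\zeta_s=\|\nabla_su^s\|-\|\nabla_sSa\|$. By Lemma A.1 and (7), at light points

$$
\zeta_s\ge|\nabla_st(a)|-\sigma/(8r). \tag{8}
$$

**Step 3: the saving pays for the blurred field.** Fix $s$, and write $w=w_s$ and $\zeta=\zeta_s$. Let $\chi(z)>0$. The box $z+Q$ splits into at most $br^{m-1}$ maximal progressions $P=\{y,y+s,\dots,y'-s\}$, each with at most $r$ points. All points of $P\cup\{y'\}$ are light. By telescoping,

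$$
\nabla_sMu^s(z)=r^{-m}\sum_P\big(u^s(y')-u^s(y)\big).
$$

Put $\Delta=\|u^s(y')-u^s(y)\|$ and $\nu=\max_{p\in P}|w(p)-w(z)|$. We claim that

$$
w(z)\Delta\le\sum_{p\in P}w(p)\zeta(p)+2\sigma\nu+3W\big(o(y)+o(y')\big). \tag{9}
$$

Let $\mu=\max(\|a(y)\|,\|a(y')\|)$. By (7), $\Delta\le2\mu+\sigma/8$. There are three cases.

- *Case $\mu>\sigma/4$.* Here $\mu\le o(y)+o(y')$. By (8), $\sum_Pw\zeta\ge-W\sigma/8$. Hence $w(z)\Delta-\sum_Pw\zeta\le W(2\mu+\sigma/4)\le3W\mu$.

- *Case $\mu\le\sigma/4$, with $\|a\|\le\sigma$ throughout $P$.* Here $\Delta\le\sigma$, and $Sa=0$ on $P\cup\{y'\}$. So $\zeta=\|\nabla_su^s\|$ on $P$, and $\sum_Pw\zeta\ge(\min_Pw)\Delta\ge w(z)\Delta-\sigma\nu$.

- *Case $\mu\le\sigma/4$, with $\|a\|>\sigma$ somewhere on $P$.* Again $\Delta\le\sigma$. The function $t(a)$ rises from at most $\sigma/4$ to $\sigma$ and falls back, so $\sum_P|\nabla_st(a)|\ge3\sigma/2$. By (8),
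$$
\sum_Pw\zeta\ge\tfrac32\sigma\,(w(z)-\nu)-\tfrac18\sigma\,(w(z)+\nu)\ge w(z)\Delta-2\sigma\nu.
$$

This proves (9).

Multiply (9) by $r^{-m}\chi(z)$ and sum over $P$ and $z$. The progressions of $z+Q$ are translates of those of $Q$. For each of them, $\nu$ is at most the variation of $w$ along a translate of a fixed lattice path of at most $mr$ steps, which starts at $z$ and visits all of $P$. Its sum over $z$ is thus at most $mrR_0$. Using (6) for the last term of (9), we obtain

$$
\sum\chi w\|\nabla_sMu^s\|\le\sum\chi\,M(w\zeta)+C\sigma R_0+CW\theta J. \tag{10}
$$

Let $M^*$ be the adjoint of $M$. Then $\sum\chi M(w\zeta)=\sum(M^*\chi)w\zeta$, and $|M^*\chi-\chi|\le\theta$. Wherever $M^*\chi(p)\ne\chi(p)$, both $p$ and $p+s$ are light. At such a point, $\zeta(p)<0$ requires $Sa\ne0$ at $p$ or $p+s$, and hence $o(p)+o(p+s)>\sigma$. So (8) gives

$$
|\zeta(p)|\le\|\nabla_su^s(p)\|+\frac{o(p)+o(p+s)}{8r}.
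$$

By (6), replacing $M^*\chi$ with $\chi$ changes the sum by at most $CW\theta J$. Substituting the definition of $\zeta$ into (10) yields

$$
\sum\chi w\big(\|\nabla_sMu^s\|+\|\nabla_sSa\|\big)
\le\sum\chi w\|\nabla_su^s\|+CW\theta J+C\sigma R_0. \tag{11}
$$

**Step 4: joining the two regions.** With all terms evaluated at $z$ unless shown otherwise, the discrete product rule gives

$$
\nabla_s(\tilde u+Mh^s)
=(1-\chi)\nabla_s(u+Mh^s)+\chi\big(\nabla_sMu^s+\nabla_sSa\big)-(\nabla_s\chi)\,(a-Sa)(z+s).
$$

The first term has norm at most $(1-\chi)\|\nabla_su^s\|+(8b\delta/r)\mathbb 1_\Omega$. The weighted sum of the norms of the second is bounded by (11). By (5), the third has norm at most $(b\theta/r)\mathbb 1_\Omega\,(I(z+s)+4m\delta)$.

Multiply by $w_s$ and sum over $z$ and $s$. The main terms add up to $J$. By (4) and (5), all other terms total at most $CW\theta J+C\sigma R_0$. ∎

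### A.3. Combining the Scales

*Proof of Lemma 4.1.* Extend $u$ and each $u^s$ to $\mathbb Z^m$ by repeated reflection in the hyperplanes $z_j=-\frac12$ and $z_j=n-\frac12$. The extensions have period $2n$, and one period contains $2^m$ copies of $V$. Assign weights as follows.

- An edge inside a copy inherits its weight from $V$.
- A unit edge that crosses a mirror takes the weight of the adjacent collinear edge. Its ends carry equal values, so it costs nothing.
- A longer edge that crosses a mirror has weight $0$.

The periodic problem has cost $J_0=2^m\sum_s\mathrm{TV}_s(u^s)$, and $R_0\le CR$.

Let $q=\lceil\log_2(2n)\rceil+1$. Take $\theta=\varepsilon/(2CWq)$, where $C\ge1$ is the constant of Lemma A.2, and take $\sigma=\delta/(c_0\theta^{2m})$. Apply Lemma A.2 with $r=\min(2^k,2n)$ for $k=0,\dots,q-1$. After each application, replace $u$ by $\tilde u$ and $h^s$ by $Mh^s$.

The hypotheses hold at $r=1$ because $\|h^s\|\le\delta$. They persist because $\|Mh^s\|\le\delta$ and $\|\nabla_{e_j}Mh^s\|\le2\delta/r$, and the next scale is at most $2r$.

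The last average is over a full period, so it makes every $h^s$ constant. The final field $u'$ is therefore within $q\sigma$ of the original $u$ everywhere, and

$$
\sum_{s,z}w_s\|\nabla_su'\|\le(1+CW\theta)^q\,(J_0+Cq\sigma R_0)\le(1+\varepsilon)J_0+Cq\sigma R.
$$

Reflect the $2^m$ copies of $u'$ back onto $V$, and let $v$ be their average. Its values are convex combinations of the values of $u$. By convexity of the norm, $\|v_i-u_i\|\le q\sigma$ and

$$
\sum_s\mathrm{TV}_s(v)\le(1+\varepsilon)\sum_s\mathrm{TV}_s(u^s)+Cq\sigma R.
$$

Finally, $q\sigma\le C(W/\varepsilon)^{2m}(\log n)^{2m+1}\delta$, which gives the stated value of $\kappa$. ∎
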